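\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{On chains and Pareto dominance in decomposably $C$-antichain-convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of a theorem of Ceparano and Quartieri: every point in the convex hull of a decomposably $C$-antichain-convex set lies between two points of the set, in the preorder generated by the cone $C$. The proof rests on one observation. A shortest convex combination of points of a $C$-antichain-convex set involves only a chain, and the two ends of that chain are the required bounds. The theorem is obtained in full generality, and no earlier result on antichain-convexity is used.
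\end{abstract}

\section{Introduction}

Several conclusions of convex analysis and mathematical economics survive when convexity is required only in some directions. Given a cone $C$ in a real vector space, a set is $C$-antichain-convex if it contains the segment between any two of its points whose difference lies outside $C\cup-C$. Ceparano and Quartieri introduced this notion in \cite{CQ1} to extend the second welfare theorem to certain non-convex economies.

The main result of their subsequent paper, \cite[Theorem 3]{CQ2}, concerns a finite Minkowski sum $Y$ of such sets and the convex cone $K=\co(C\cup\{0\})$. It says that every point of $\co(Y)$ is $K$-Pareto dominated by a point of $Y$ and $K$-Pareto dominates a point of $Y$. The work is in the case of one summand, \cite[Lemma 5]{CQ2}, which is proved by induction on the length of a convex combination. The inductive step replaces a partial average by a point that dominates it, and then follows the resulting displacement through three cases, each with its own computation. This gives the upper bound, and the lower bound is obtained by reversing the cone.

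The proof given here never displaces the point under consideration. Two incomparable terms of a convex combination can be merged without changing its value, so a shortest combination contains no such pair. Its points therefore form a finite chain, and an average of a finite chain lies between the least and the greatest element. The displacement vectors and the three cases disappear, and both bounds are found at once.

Two ingredients are borrowed. Choosing a shortest convex combination is the familiar first step in the proof of Carath\'eodory's theorem: see, e.g., \cite[Sect.~1.1]{Sch}. The passage from one summand to several is the one in \cite{CQ2}. To the best of our knowledge, the reduction to chains has not been used before for this theorem.

The other closely related result is \cite[Corollary 1]{CQ1}, by which a finite sum of $C$-antichain-convex sets is convex when one summand is $C$-upward. Applied to the cones $K$ and $-K$, it shows that $Y+K$ and $Y-K$ are convex, which is cone-convexity in the sense of Yu \cite{Yu}. These two sets then contain $\co(Y)$, and the theorem follows. That deduction, however, leaves all the work inside the cited corollary. Here the corollary is obtained as a consequence.

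Sect.~\ref{PRE} sets the notation. Sect.~\ref{MAIN} contains the proof of the theorem. Sect.~\ref{HULL}, which is not needed for that proof, derives the convexity result of \cite{CQ1} and the result of \cite{CQ2} on disjoint convex hulls.

\section{\label{PRE}Preliminary definitions and facts}

\paragraph*{Spaces and cones}
Throughout, $V$ is a real vector space of arbitrary dimension, $\co(S)$ is the convex hull of $S\subseteq V$, and sums of sets are Minkowski sums. A \textbf{cone} is a subset of $V$ closed under multiplication by positive scalars. It may be empty or non-convex, and it need not contain $0$.

If $C$ is a cone, then $K=\co(C\cup\{0\})$ contains $0$ and is closed under multiplication by nonnegative scalars. It is also closed under addition, since $a+b=2(\frac12a+\frac12b)$.

\paragraph*{Chains and antichain-convexity}
Let $C$ be a cone in $V$. Two vectors $a$ and $b$ are \textbf{$C$-comparable} iff $b-a\in C\cup-C$. A set $S\subseteq V$ is:

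\begin{itemize}
\item a \textbf{$C$-chain} iff any two distinct points of $S$ are $C$-comparable;

\item \textbf{$C$-antichain-convex} iff $\lambda a+(1-\lambda)b\in S$ whenever $\lambda\in[0,1]$ and $a,b\in S$ are not $C$-comparable;

\item \textbf{decomposably $C$-antichain-convex} iff it is the sum of finitely many $C$-antichain-convex sets.
\end{itemize}

\section{\label{MAIN}Existence of Pareto bounds}

\subsection{Preliminary definitions}

Let $C$ be a cone in $V$ and let $K=\co(C\cup\{0\})$. We write
\[
a\preceq b\quad\text{iff}\quad b-a\in K,
\]
and then say that $b$ \textbf{$K$-Pareto dominates} $a$. By the properties of $K$ noted above, $\preceq$ is reflexive and transitive, and its inequalities can be added and multiplied by nonnegative scalars. Antisymmetry is not assumed, so least and greatest elements need not be unique.

\subsection{Main result}

Lemma \ref{CHAIN} is the reduction to chains. Theorem \ref{DOM} is \cite[Theorem 3]{CQ2}. It includes \cite[Lemma 5]{CQ2} as the case of one summand and $C=K$.

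\begin{lemma}
\label{CHAIN}Let $C$ be a cone in $V$ and let $S\subseteq V$ be $C$-antichain-convex. Then every $y\in\co(S)$ is a convex combination of the points of a finite $C$-chain contained in $S$.
\end{lemma}

\begin{proof}
Write $y=\alpha_1s_1+\ldots+\alpha_ms_m$ as a convex combination of points of $S$ with $m$ as small as possible. In particular, every $\alpha_j$ is positive. If $s_j$ and $s_k$, with $j\neq k$, were not $C$-comparable, then
\[
s=\frac{\alpha_js_j+\alpha_ks_k}{\alpha_j+\alpha_k}
\]
would belong to $S$. Replacing $\alpha_js_j+\alpha_ks_k$ by the single term $(\alpha_j+\alpha_k)s$ would then contradict the minimality of $m$. So $\{s_1,\ldots,s_m\}$ is a $C$-chain.
\end{proof}

\begin{theorem}
\label{DOM}Let $C$ be a cone in $V$, let $K=\co(C\cup\{0\})$, and let $Y\subseteq V$ be decomposably $C$-antichain-convex. For every $y\in\co(Y)$:

\begin{enumerate}
\item some $z\in Y$ $K$-Pareto dominates $y$;

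\item $y$ $K$-Pareto dominates some $x\in Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y=Y_1+\ldots+Y_n$ with each $Y_i$ $C$-antichain-convex. The set $\co(Y_1)+\ldots+\co(Y_n)$ is convex and contains $Y$, so $y=y_1+\ldots+y_n$ with $y_i\in\co(Y_i)$. By Lemma \ref{CHAIN}, $y_i$ is a convex combination of the points of a finite $C$-chain in $Y_i$. As $C\subseteq K$, this chain is totally preordered by $\preceq$, so it has a least element $x_i$ and a greatest element $z_i$. Averaging the inequalities $x_i\preceq s\preceq z_i$ over its points $s$ gives $x_i\preceq y_i\preceq z_i$. Hence
\[
x_1+\ldots+x_n\preceq y\preceq z_1+\ldots+z_n,
\]
and both sums belong to $Y$.
\end{proof}

\section{\label{HULL}On convexity and disjoint convex hulls}

A set $X\subseteq V$ is \textbf{$C$-upward} iff $X+C\subseteq X$, and \textbf{$C$-downward} iff $X-C\subseteq X$. The two parts of Corollary \ref{DISJ} are Theorems 2 and 6 of \cite{CQ2}.\footnote{The disjointness of $X$ and $Y$ is missing from the statement of Theorem 6 in the arXiv version of \cite{CQ2}, but it appears in the abstract and is used in the proof.} Their proofs in that paper rely on \cite[Corollary 1]{CQ1}, but Theorem \ref{DOM} alone suffices.

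\begin{corollary}
\label{DISJ}Let $C$ be a cone in $V$ and let $X,Y\subseteq V$ be decomposably $C$-antichain-convex, with $X$ either $C$-upward or $C$-downward.

\begin{enumerate}
\item The set $X$ is convex.

\item If $X\cap Y=\emptyset$, then $\co(X)\cap\co(Y)=\emptyset$.
\end{enumerate}
\end{corollary}

\begin{proof}
Replacing $C$ by $-C$ does not affect comparability, so we may assume that $X$ is $C$-upward. Every nonzero element of $K=\co(C\cup\{0\})$ is a finite sum of elements of $C$, and hence $X+K\subseteq X$.

1. Part 2 of Theorem \ref{DOM} gives $\co(X)\subseteq X+K\subseteq X$.

2. Suppose $v\in\co(X)\cap\co(Y)$. Then $v\in X$, as $X$ is convex. Part 1 of Theorem \ref{DOM} gives $z\in Y$ with $z\in v+K\subseteq X$, so $X\cap Y\neq\emptyset$.
\end{proof}

\begin{remark}
A Minkowski sum is $C$-upward as soon as one of its summands is. Part 1 of Corollary \ref{DISJ} therefore contains the convexity result of \cite{CQ1} quoted in the Introduction.
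\end{remark}

\end{document}
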